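\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{}
\renewcommand{\theassumption}{A\arabic{assumption}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ca}[1]{\|#1\|_{C^\alpha}}
\newcommand{\Info}{\mathcal{I}}
\newcommand{\Risk}{\mathcal{R}_n}
\newcommand{\Mart}{\mathbb{M}}
\newcommand{\Bias}{\mathbb{B}}

\title{Nearly Parametric Calibration of Time-Dependent Scores
  with Survival Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  D\'iaz's method of doubly robust inference for survival outcomes runs
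  univariate regressions on two time-dependent scores, separately at each of
  $K$ time points. We ask how well the calibration map of such a score can be
  estimated when the time points are used jointly. Suppose that the score is
  correct up to an unknown twice differentiable transformation, which may
  change with time. If the score keeps subjects in the same order, the minimax
  mean squared error is the usual $n^{-4/5}$. If the score paths cross, we show
  that it is $(nK)^{-4/5}+n^{-1}\log n$. A nonparametric function is then
  estimable at almost the parametric rate, and about $n^{1/4}$ time points are
  necessary and sufficient for this. We determine the rate for every grid size,
  strength of crossing, and integer smoothness of at least two. The estimator
  averages stratified Nelson--Aalen increments along random paths. It
  calibrates the event score with no model for censoring, and conversely. On
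  fine grids we prove asymptotic normality, give Wald intervals that need no
  undersmoothing, and find the exact local minimax constant. This constant is
  governed by the ratio of the arithmetic to the harmonic mean of the hazard
  among subjects with the same score.
\end{abstract}

\section{Introduction}\label{sec:intro}

When one nuisance estimator is inconsistent, the error of a doubly robust
estimator contains a drift term that is linear in the error of the other.
\citet{vdl2014} and \citet{benkeser2017} proposed to control this term through
univariate regressions on the fitted values. \citet{diaz2019} carried the idea
to survival outcomes, where the fitted values become two time-dependent scores.
One is the working probability $C_h(t,W)$ of surviving from time $t$ to the
horizon. The other is the working probability $G_g(t,W)$ of being treated and
still uncensored at time $t$. Each time point receives its own regressions, and
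each regression is credited with the rate of a univariate smoother. That paper
also asks how much information is lost when time is coarsened, and what happens
when the grid is refined with the sample size.

These scores have a feature with no cross-sectional counterpart. Although the
covariates are measured at baseline, the scores move. Two subjects who share a
score today may have different scores tomorrow. We ask what this motion is
worth. Specifically, suppose that a score is miscalibrated in an unknown way at
every time point, but still determines the probability that it is meant to
predict. \emph{How fast can the maps from the score to the true probability be
learned, and does a finer grid make this harder or easier?}

A finer grid brings more unknown functions, but we find that it makes the
problem easier. For a twice differentiable calibration map and crossing score
paths, the pointwise minimax risk with $n$ subjects and $K$ time points is of
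order
\begin{equation}\label{eq:headline}
  (nK)^{-4/5}+\frac{\log n}{n}.
\end{equation}
Without crossing it is $n^{-4/5}$ for every $K$. Our general result
interpolates between these cases, with matching upper and lower bounds. On fine
grids we also obtain the constant in front of $n^{-1}\log n$, and valid
confidence intervals for a subject's conditional survival probability. Further
smoothness of the map changes only this constant.

To our knowledge, previous guarantees for nonparametric calibration of survival
or distribution functions are at best univariate nonparametric rates. Kernel
methods, including the conditional Kaplan--Meier estimator
\citep{dabrowska1989}, have squared error of order $n^{-4/5}$, which is optimal
for a single regression \citep{stone1980}. Isotonic methods have squared error
of order $n^{-2/3}$ up to logarithms \citep{mosching2020,henzi2021}. They have
been used for doubly robust inference by \citet{vdl2024}, and extended to
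censored outcomes by \citet{jain2026} and \citet{bladt2026}. All of these
methods order subjects in a way that is fixed over time, and this is the case in
which the gain in (\ref{eq:headline}) is absent.

Our argument draws on several existing ideas. That predictions made at different
times must be mutually consistent was emphasized by \citet{jewell1993}. Our
starting point is that this requirement turns event indicators into noisy
measurements of the \emph{gradient} of the calibration map. Derivative data are
known to improve regression rates \citep{hall2007}. In particular,
\citet{dai2017} obtain integrated risk $n^{-1}\log n$ for a bivariate function
when its values and both partial derivatives are observed with additive noise.
Here no derivatives are recorded, the directions are supplied by the subjects,
the design is thinned by unknown censoring, and the grid allows only finite
differences. In reinforcement learning, \citet{cheikhi2023} show that crossing
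trajectories reduce the variance of temporal difference estimators in finite
Markov chains, and \citet{mou2025} obtains gains from ellipticity for
diffusions. Our weights adapt the method of random paths for bounding effective
resistance \citep[Chapter~2]{lyons2016}. The logarithm in (\ref{eq:headline})
has the same origin as the logarithmic resistance of a planar lattice.

Section~\ref{sec:notation} sets up the data and the scores, and
Section~\ref{sec:vs} states the model. Section~\ref{sec:rep} represents the
calibration map as an average over paths. Section~\ref{sec:est} contains the
estimator and the main theorems. An example and a discussion follow in
Sections~\ref{sec:example} and \ref{sec:discuss}. All proofs are in the
Supplementary Material.

\section{Notation}\label{sec:notation}

We use the data structure of \citet{diaz2019}, with the horizon at the last time
point $K$. We observe $n$ independent copies of
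\[
  O=(W,A,R_0,L_1,R_1,\ldots,R_{K-1},L_K).
\]
Here $W$ is a baseline covariate of any dimension, $A$ is a binary treatment,
and $L_t$ and $R_t$ indicate an observed event and censoring at time $t$. Let
$I_t$ and $J_t$ indicate that all event and censoring indicators preceding $L_t$
and $R_t$, respectively, are zero. Write $g_A(w)=P(A=1\mid W=w)$ and
\begin{align*}
  h(t,w)&=P(L_t=1\mid I_t=1,A=1,W=w), &
  S(t,w)&=\textstyle\prod_{j=1}^{t}\{1-h(j,w)\},\\
  g_R(t,w)&=P(R_t=1\mid J_t=1,A=1,W=w), &
  G(t,w)&=\textstyle\prod_{j=0}^{t-1}\{1-g_R(j,w)\}.
\end{align*}
Under the usual identification assumptions, $S(K,W)$ is the conditional
probability of surviving the horizon under treatment.

The following notation lets us treat the event and censoring mechanisms
together.
\begin{center}
\begin{tabular}{lccccc}\hline
  & $Y_t$ & $N_t$ & $p_t$ & $\Phi_t$ & $s_*$\\\hline
  Event case & $AI_t$ & $L_t$ & $h(t,W)$ & $\log\{S(K,W)/S(t,W)\}$ & $1$\\
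  Censoring case & $AJ_{t-1}$ & $R_{t-1}$ & $g_R(t-1,W)$ & $-\log G(t,W)$ & $0$\\
  \hline
\end{tabular}
\end{center}
In both cases $Y_t$ is an at-risk indicator and $p_t=P(N_t=1\mid Y_t=1,W)$, for
$t=1,\ldots,K$. We rescale time to $s=t/K\in[0,1]$. The quantity $\Phi_t$
vanishes at $t/K=s_*$, which we call the anchor. The hazard rate on this scale
is
\begin{equation}\label{eq:rate}
  \lambda_t=-K\log(1-p_t)=K(\Phi_t-\Phi_{t-1}).
\end{equation}
By the \emph{other hazard} we mean $g_R$ in the event case and $h$ in the
censoring case.

A \emph{score} is a sequence $X_0,\ldots,X_K$ of known real functions of $W$. It
may come from a model fitted to independent data. The motivating examples are
$C_h(t,W)=S_1(K,W)/S_1(t,W)$ and $G_1(t,W)$ for working curves $S_1$ and $G_1$;
the latter is equivalent to $G_g(t,W)$ when the working treatment probability is
constant. Any one-to-one rescaling at each time may be used. For example,
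$-\log C_h(t,W)/(1-t/K)$ does not collapse to a point near the horizon. The
value of the score at the anchor is arbitrary. We write
\[
  X_t-X_{t-1}=\sigma V_t/K,\qquad Z_t=(X_{t-1},V_t),
\]
where $V_t$ is the normalized velocity of the score and $\sigma\in[0,1]$ is a
known scale. For a score that does not move we take $\sigma=0$, append an
independent uniform variable on $[-1,1]$ to $W$, and use it as $V_t$.

Fix integers $\alpha\ge2$ and $M\ge1$, and a constant $c\in(0,1]$. For a
function $\phi(s,x)$ on $[0,1]\times\R$ that is $\alpha$ times continuously
differentiable, let $\Ca{\phi}$ be the largest supremum norm of its partial
derivatives of orders $1$ to $\alpha$. Constants hidden by $\lesssim$ and
$\asymp$ do not depend on $n$ or $K$. Except in Theorem~\ref{th:sharp} and its
proof, they do not depend on $\sigma$ either.

\section{Separate calibration vs joint calibration}\label{sec:vs}

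Our model is defined by two assumptions.

\begin{assumption}[Score correct up to calibration]\label{ass:cal}
  There is a function $\phi$, with $\phi(s_*,\cdot)=0$ and $\Ca{\phi}\le M$,
  such that $\Phi_t=\phi(t/K,X_t)$ almost surely for $t=0,\ldots,K$.
\end{assumption}

\begin{assumption}[Crossing and positivity]\label{ass:cross}
  For each $t=1,\ldots,K$ and each Borel set $B\subset[-1,1]^2$ of area $|B|$,
  we have $P(Y_t=1,Z_t\in B)\ge c|B|$.
\end{assumption}

We call $\phi$ the \emph{calibration map}. Our target is $\phi(k/K,x_0)$, for a
time $k$ with $k/K\neq s_*$ and a score value $|x_0|\le1/2$. In the event case,
$\exp\phi(0,x_0)$ is the survival probability at the horizon for a subject with
$X_0=x_0$.

Assumption~\ref{ass:cross} says that subjects at risk with the same score have
velocities spread over a range of width at least $2\sigma$. Their score paths
therefore cross when $\sigma>0$. The square $[-1,1]^2$ is a normalization, and
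no lower bound is required outside it. The treatment mechanism and the other
hazard enter only through \ref{ass:cross}. They may depend on all of $W$, with
no smoothness.

Separate calibration estimates $\phi(k/K,\cdot)$ from subjects whose score at
time $k$ is near $x_0$. Among the auxiliary parameters of \citet{diaz2019} are
the product-limit probabilities within such strata, written there as
$B_{k,0}(K)/B_{k,0}(k)$ and $U_{k,0}(k)$. Under \ref{ass:cal} they equal
$e^{\phi}$ in the event case and $e^{-\phi}$ in the censoring case,
respectively, provided the other hazard does not depend on $W$. With bandwidth
$b$, this approach follows the same $nb$ or so subjects throughout, and its
variance is of order $1/(nb)$.

Joint calibration uses the fact that the maps at adjacent times describe the
same hazard. By (\ref{eq:rate}) and \ref{ass:cal}, we have
$\lambda_t=\ell_t(Z_t)$, where
\begin{equation}\label{eq:ell}
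\begin{split}
  \ell_t(x,v)
  &=K\Big\{\phi\Big(\frac tK,x+\frac{\sigma v}K\Big)
     -\phi\Big(\frac{t-1}K,x\Big)\Big\}\\
  &=\int_0^1 e(v)^\top\nabla\phi
    \Big(\frac{t-1+u}K,x+\frac{u\sigma v}K\Big)\dd u,
  \qquad e(v)=(1,\sigma v)^\top.
\end{split}
\end{equation}
Each subject's hazard is thus a directional derivative of $\phi$. We can recover
$\phi(k/K,x_0)$ by adding up hazards along any path to the anchor, including
paths that no subject follows. If these paths spread out, most of the sum is
estimated from far more than $nb$ subjects.

\section{Path representation of the calibration map}\label{sec:rep}

For weight functions $\omega=(\omega_1,\ldots,\omega_K)$ on $\R^2$, define
\[
  \Lambda(\omega)=\frac1K\sum_{t=1}^K\iint\ell_t\,\omega_t\dd x\dd v,\qquad
  \|\omega\|_p^p=\frac1K\sum_{t=1}^K\iint|\omega_t|^p\dd x\dd v .
\]
We seek weights with $\Lambda(\omega)$ close to $\phi(k/K,x_0)$ and with small
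$\|\omega\|_2$, since $\|\omega\|_2^2/n$ will bound the variance.

The weights come from a random path that draws a new velocity each time its age
doubles. In the event case its steps are $t=k+1,\ldots,K$, and step $t$ has age
$t-k$. In the censoring case its steps are $t=k,k-1,\ldots,1$, and step $t$ has
age $k+1-t$. Let $U_0,U_1,\ldots$ be independent and uniform on $[-1/4,1/4]$,
and set $\nu_t=U_j$ if the age of step $t$ lies in $[2^j,2^{j+1})$. Define the
path by $\xi_k=x_0$ and $\xi_t-\xi_{t-1}=\sigma\nu_t/K$ for every step $t$.

Let $\mathcal K$ be a bounded kernel on $[-1/4,1/4]$ with integral one and
vanishing moments of orders $1,\ldots,\alpha-1$. For $b\in(0,1]$, let
$\mathcal K_b(u)=\mathcal K(u/b)/b$. For each step $t$ of the path, define
\begin{equation}\label{eq:omega}
  \omega_t(x,v)=\mp\,2\,\one\{|v|\le1/4\}\,
  E\{\mathcal K_b(x-\xi_{t-1})\mid\nu_t=v\},
\end{equation}
with the minus sign in the event case and the plus sign in the censoring case.
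Set $\omega_t=0$ for all other $t$. These weights do not depend on the data.

\begin{theorem}[Path representation]\label{th:rep}
  The weights (\ref{eq:omega}) vanish outside $[-1,1]^2$. For every $\phi$ with
  $\phi(s_*,\cdot)=0$ and $\Ca{\phi}\le M$,
  \[
    |\Lambda(\omega)-\phi(k/K,x_0)|\lesssim b^\alpha,\qquad
    \|\omega\|_1\lesssim1,\qquad
    \|\omega\|_2^2\lesssim\frac1{Kb}+\frac{\log(1+\sigma/b)}{\sigma},
  \]
  where the last term is read as $1/b$ if $\sigma=0$.
\end{theorem}

For fixed $\sigma>0$, only the first step pays the full price $1/b$ of
localization, and that step covers a fraction $1/K$ of follow-up. Each later
doubling of the age costs at most a constant. The changes of velocity are
needed: along straight paths, the joint density of position and velocity is
sheared but does not decrease.

\section{Calibration at the minimax rate}\label{sec:est}

Define $\bar\sigma=\max\{\sigma,n^{-1/(2\alpha+1)}\}$ and
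\begin{equation}\label{eq:rn}
  r_n=(nK)^{-2\alpha/(2\alpha+1)}
      +\frac{\log(1+n\bar\sigma^{2\alpha+1})}{n\bar\sigma}.
\end{equation}
Fix a constant $c_\delta\ge e^{2M+1}/c$, and let $n\ge3$ be large enough that
$c_\delta\log n\le n$. The estimator is computed as follows.

\begin{enumerate}[label=Step~\arabic*., align=left, leftmargin=*]
\item \textit{Stratify on score and velocity.} Let
  $\delta=1/\lfloor\{n/(c_\delta\log n)\}^{1/2}\rfloor$, and partition the plane
  into the square cells $B$ of the lattice $\delta\mathbb Z^2$. Let $n_t(B)$ be
  the number of subjects with $Y_t=1$ and $Z_t\in B$. Let $d_t(B)$ be the number
  of these with $N_t=1$.
\item \textit{Compute hazard increments.} In each cell compute the
  Nelson--Aalen increment with ties broken as in \citet{fleming1984},
  \[
    H_t(B)=\sum_{j=0}^{d_t(B)-1}\frac1{n_t(B)-j},
  \]
  where an empty sum is zero.
\item \textit{Average over paths.} For weights $\omega$, let
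  $\mu_t(B)=\iint_B\omega_t$ and
  \[
    \hat\Lambda(\omega)=\sum_{t=1}^K\sum_B\mu_t(B)H_t(B).
  \]
  Set $\hat\phi(k/K,x_0)=\hat\Lambda(\omega)$, using the weights
  (\ref{eq:omega}) with
  $b=\max\{(nK)^{-1/(2\alpha+1)},(n\bar\sigma)^{-1/(2\alpha)}\}$.
\end{enumerate}

\begin{theorem}[Upper bound]\label{th:upper}
  Under \ref{ass:cal} and \ref{ass:cross}, uniformly in $K\ge1$,
  $\sigma\in[0,1]$, $k$, and $|x_0|\le1/2$,
  \[
    E\{\hat\phi(k/K,x_0)-\phi(k/K,x_0)\}^2\lesssim r_n .
  \]
  Suppose instead that the equality in \ref{ass:cal} is replaced by
  $|\lambda_t-\ell_t(Z_t)|\le\varepsilon\le1$ almost surely for all $t$. Then
  $|\Phi_t-\phi(t/K,X_t)|\le\varepsilon$, and the bound holds with
  $r_n+\varepsilon^2$ in place of $r_n$.
\end{theorem}

The second statement shows that misspecification is not amplified by the number
of time points. We next show that $r_n$ cannot be improved in a neighborhood of
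any distribution that also satisfies the following condition.

\begin{assumption}[Regularity]\label{ass:reg}
  For each $t$, $|V_t|\le M$ and $\lambda_t\ge c$ almost surely, and $Z_t$ has a
  density bounded by $M$.
\end{assumption}

Let $P_0$ satisfy \ref{ass:cal}--\ref{ass:reg} with calibration map $\phi_0$,
and let $0<\eta\le c/\{2(1+M)\}$. Let $\mathcal P(\eta)$ be the set of
distributions obtained from $P_0$ by replacing $\phi_0$ with $\phi_0+\psi$,
where $\psi(s_*,\cdot)=0$ and $\Ca{\psi}\le\eta$. The law of $(W,A)$ and the
other hazard are left unchanged. By (\ref{eq:ell}), this changes $\lambda_t$ by
at most $(1+M)\eta\le c/2$. It multiplies $P(Y_t=1\mid W)$ by a factor between
$e^{-(1+M)\eta}$ and $e^{(1+M)\eta}$. All members of $\mathcal P(\eta)$
therefore satisfy \ref{ass:cal}--\ref{ass:reg} with constants $c/2$ and $2M$.
Define
\[
  \Risk(\eta)=\inf_{\tilde\phi}\sup_{P\in\mathcal P(\eta)}
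  E_P\{\tilde\phi-\phi_P(k/K,x_0)\}^2,
\]
where $\phi_P$ is the calibration map of $P$ and the infimum is over all
estimators.

\begin{theorem}[Lower bound]\label{th:lower}
  If $P_0$ satisfies \ref{ass:cal}--\ref{ass:reg} and $|k/K-s_*|\ge\gamma>0$,
  then $\Risk(\eta)\gtrsim r_n$, with a constant that depends only on
  $(\alpha,M,c,\gamma,\eta)$. Hence $\Risk(\eta)\asymp r_n$.
\end{theorem}

\begin{remark}[How many time points, and how much crossing]\label{rem:grid}
  For fixed $\sigma>0$, the risk is of order $n^{-1}\log n$ if and only if
  \[
    K\gtrsim n^{1/(2\alpha)}(\log n)^{-1-1/(2\alpha)}.
  \]
  On coarser grids it is the risk of a univariate regression with $nK$
  observations. For general $\sigma$, the risk is of smaller order than the
  univariate rate $n^{-2\alpha/(2\alpha+1)}$ if and only if $K\to\infty$ and
  $\sigma n^{1/(2\alpha+1)}\to\infty$. Since the other hazard is fixed
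  throughout $\mathcal P(\eta)$, knowing it does not improve any of these rates.
\end{remark}

The upper bound has a consequence for the drift term. Consider the event case,
and the subpopulation $\mathcal W$ on which $|X_t|\le1/2$ for all $t<K$. On
$\mathcal W$, let $\hat Q_t=\min\{1,\exp\hat\phi(t/K,X_t)\}$ for $t<K$, and let
$\hat Q_K=1$. Given estimated probabilities $\hat g_A$ and $\hat g_R$, let
$\hat G_g(t)=\hat g_A(W)\hat G(t,W)$. The usual doubly robust estimating
function, before centering, can be written as
\[
  \hat D=\hat Q_0+\sum_{t=1}^K\frac{AI_t}{\hat G_g(t)}
  \{(1-L_t)\hat Q_t-\hat Q_{t-1}\}.
\]
Its drift on $\mathcal W$ is
$\beta=\int\one_{\mathcal W}\{\hat D-S(K,W)\}\dd P$.

\begin{corollary}[Size of the drift term]\label{cor:drift}
  Assume \ref{ass:cal}, \ref{ass:cross}, and $\hat G_g(K)\ge c$. With
  $\|\cdot\|$ denoting the $L_2(P)$ norm,
  \[
    |\beta|\le O_P(r_n^{1/2})\bigg[\|\hat g_A-g_A\|+
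    \Big\{\frac1K\sum_{t=0}^{K-1}
    \|K\hat g_R(t,\cdot)-Kg_R(t,\cdot)\|^2\Big\}^{1/2}\bigg].
  \]
\end{corollary}

When $r_n\asymp n^{-1}\log n$, the drift is thus $o_P(n^{-1/2})$ as soon as the
treatment probability and the censoring rate are estimated with error
$o_P\{(\log n)^{-1/2}\}$.

\subsection{Attaining the Exact Constant}\label{sec:sharp}

We now study the log survival probability $\phi(z_0)$ at $z_0=(0,x_0)$ in the
event case. We write $z=(s,x)$ and allow $K$ and $P_0$ to depend on $n$.

\begin{assumption}[Fine grid]\label{ass:fine}
  The map $\phi_0$ and the scale $\sigma>0$ are fixed, and
  $K^4/(n\log n)\to\infty$. There are an integer $\bar v$ with $|V_t|\le\bar v$
  and a continuous function $f$ on $[0,1]\times[-1,1]\times[-\bar v,\bar v]$
  such that the densities $f_t$ of $B\mapsto P_0(Y_t=1,Z_t\in B)$ satisfy
  $f_t(x,v)-f(t/K,x,v)\to0$, uniformly in $t$, $|x|\le1$, and $|v|\le\bar v$.
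\end{assumption}

The limiting hazard is $\lambda(z,v)=e(v)^\top\nabla\phi_0(z)$. By
\ref{ass:reg}, it is at least $c$ wherever $f>0$. We set $f/\lambda=0$
elsewhere, and define
\[
  \Info(z)=\int e(v)e(v)^\top\frac{f(z,v)}{\lambda(z,v)}\dd v,\qquad
  \kappa^*=\frac1{2\alpha\pi\sqrt{\det\Info(z_0)}}.
\]
The matrix $\Info(z)$ is continuous in $z$, and is positive definite by
\ref{ass:cross}.

To attain $\kappa^*$ we replace the random paths with a radial flow, as in
Sobolev's representation of a function through its gradient. A \emph{working
weight} is a continuous function $a\ge0$ on $[-\bar v,\bar v]$, not identically
zero, whose support lies in $\{v:f(z_0,v)>0\}$. It serves as a guess of
$f(z_0,v)/\lambda(z_0,v)$. The choice $a(v)=(1-|v|)_+$ is always allowed. Let
\[
  \Sigma=\int e(v)e(v)^\top a(v)\dd v,\qquad
  \rho=\{(z-z_0)^\top\Sigma^{-1}(z-z_0)\}^{1/2},\qquad b=n^{-1/(2\alpha)}.
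\]
Fix $\rho_0>0$ so small that the half-ellipse $\{s\ge0,\ \rho\le\rho_0\}$ lies
in $\{s\le1/2,\ |x-x_0|\le1/4\}$, and that $f>0$ on its product with the support
of $a$.

We use two smooth cutoffs. The function $\chi:\R\to[0,1]$ equals one on
$[-1/2,1/2]$ and zero outside $(-1,1)$. The function $\chi_0:[0,\infty)\to\R$
equals one near zero and zero on $[1,\infty)$, and satisfies
$\int u^j\chi_0(u)\dd u=0$ for $j=0,\ldots,\alpha-2$. Define
\begin{gather}
  F(z)=-\frac{\chi(\rho/\rho_0)-\chi_0(\rho/b)}
             {\pi\rho^2\sqrt{\det\Sigma}}\,(z-z_0),\qquad
  m(z)=\frac{\chi'(\rho/\rho_0)}{\pi\rho_0\rho\sqrt{\det\Sigma}},\notag\\
  \tilde\omega(z,v)=F(z)^\top\Sigma^{-1}e(v)\,a(v)
     +\frac12\one\{|v|\le1\}\int_0^s m(u,x)\dd u,\notag\\
  \omega_t(x,v)=\int_0^1\tilde\omega
     \Big(\frac{t-1+u}K,\,x+\frac{u\sigma v}K,\,v\Big)\dd u,\label{eq:omega2}
\end{gather}
where $\tilde\omega=0$ for $|v|>\bar v$. Let $\hat\phi_a=\hat\Lambda(\omega)$
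for these weights, with $c_\delta$ sufficiently large given $a$ and $\rho_0$.
Its variance estimator and variance constant are
\begin{gather*}
  \widehat{\mathrm{se}}^{\,2}=\sum_{t=1}^K\sum_B\mu_t(B)^2
     \sum_{j=0}^{d_t(B)-1}\frac1{\{n_t(B)-j\}^2},\\
  \kappa(a)=\frac1{4\alpha\pi\sqrt{\det\Sigma}}
     \int_{a>0} a(v)^2\,e(v)^\top\Sigma^{-1}e(v)\,
     \frac{\lambda(z_0,v)}{f(z_0,v)}\dd v .
\end{gather*}

\begin{theorem}[Asymptotic distribution and exact constant]\label{th:sharp}
  Let $P_0$ satisfy \ref{ass:cal}--\ref{ass:fine}, and let $k=0$.
  \begin{enumerate}[label=(\roman*)]
  \item For every working weight $a$, under $P_0$,
    \[
      \Big(\frac n{\log n}\Big)^{1/2}\{\hat\phi_a-\phi_0(z_0)\}
      \rightsquigarrow N\{0,\kappa(a)\},\qquad
      \frac n{\log n}\,\widehat{\mathrm{se}}^{\,2}\to\kappa(a)
      \text{ in probability}.
    \]
  \item For every working weight $a$,
    \[
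      \lim_{\eta\downarrow0}\limsup_{n\to\infty}\frac n{\log n}
      \sup_{P\in\mathcal P(\eta)}E_P\{\hat\phi_a-\phi_P(z_0)\}^2=\kappa(a).
    \]
  \item We have $\inf_a\kappa(a)=\kappa^*$, and
    \[
      \lim_{\eta\downarrow0}\liminf_{n\to\infty}\frac n{\log n}\Risk(\eta)
      =\lim_{\eta\downarrow0}\limsup_{n\to\infty}\frac n{\log n}\Risk(\eta)
      =\kappa^*.
    \]
  \end{enumerate}
\end{theorem}

By (i), the interval $\hat\phi_a\pm1.96\,\widehat{\mathrm{se}}$ has asymptotic
coverage $95\%$ for any working weight. A poor guess $a$ only lengthens it by a
constant factor. No undersmoothing is needed, because the variance grows only
logarithmically in $1/b$. The bias $b^\alpha=n^{-1/2}$ is then negligible at a
bandwidth that is optimal to first order.

\begin{remark}[Interpretation of the constant]
  Let $\bar f=\int f(z_0,v)\dd v$, and let $\bar E$ denote expectation under the
  density $f(z_0,\cdot)/\bar f$. The vector $(1,\lambda)^\top$ is the image of
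  $e(v)$ under a matrix with determinant $\partial_x\phi_0(z_0)$. If this
  derivative is nonzero, then
  \begin{equation}\label{eq:amhm}
    \kappa^*=\frac{|\partial_x\phi_0(z_0)|}
    {2\alpha\pi\bar f\,\{\bar E(\lambda)\,\bar E(1/\lambda)-1\}^{1/2}}.
  \end{equation}
  Precision comes from subjects who have the same survival probability at the
  horizon but different initial hazards. Only the risk set at the start of
  follow-up appears in (\ref{eq:amhm}). Later censoring has no first-order cost.
\end{remark}

\section{Illustration}\label{sec:example}

Let $(W_1,W_2)$ be uniform on $[-2,2]\times[-1,1]$ and let $g_A=1/2$. Suppose
that a continuous event time has hazard
\[
  1+\{W_1+\sigma(2s-1)W_2\}/4,\qquad s\in[0,1],
\]
and is rounded up to the grid. Integration over $[s,1]$ shows that
\ref{ass:cal} holds with
\[
  X_t=W_1+\sigma W_2t/K,\qquad V_t=W_2,\qquad \phi_0(s,x)=-(1-s)(1+x/4),
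\]
where $\phi_0$ is cut off smoothly outside the range of the score. The density
of $Z_t$ is $1/8$ on a parallelogram containing $[-1,1]^2$. Hence
\ref{ass:cross} and \ref{ass:reg} hold for every $K$, under any censoring
mechanism for which $G(K,W)$ is bounded away from zero. The analyst knows the
score but not the form of $\phi_0$.

At $\sigma=0$ the hazards are proportional, and the minimax risk for $\alpha=2$
is of order $n^{-4/5}$. At $\sigma=1$ it is given by (\ref{eq:headline}). The
alternatives in $\mathcal P(\eta)$ also arise by rounding a continuous time, so
the term $(nK)^{-4/5}$ measures information lost by rounding. If censoring has a
continuous hazard rate and $K^4/(n\log n)\to\infty$, then \ref{ass:fine} holds
too. For $\sigma=1$ and $x_0=0$ we have $\bar f=1/8$, $\bar E(\lambda)=1$, and
$\bar E(1/\lambda)=2\log(5/3)$. Formula (\ref{eq:amhm}) gives
$\kappa^*\approx1.08$ for $\alpha=2$.

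\section{Discussion}\label{sec:discuss}

For calibration of a time-dependent score, Theorems~\ref{th:upper} and
\ref{th:lower} answer the question about discretization raised by
\citet{diaz2019}. Refining the grid increases the effective sample size in
proportion to $K$, up to the threshold in Remark~\ref{rem:grid}. Further
refinement does not harm the rate.

The gain rests on \ref{ass:cal}, which is a substantive restriction when paths
cross. It is most relevant for a score that was learned on a large external
sample and needs recalibration in a new population. Errors in the score that
recalibration cannot remove enter through $\varepsilon$ in
Theorem~\ref{th:upper}, and may dominate the risk. Corollary~\ref{cor:drift}
bounds the drift term, but does not show that it is Gaussian when the censoring
estimator is inconsistent.

Our results are theoretical, and we have not studied finite-sample performance.
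Terms of order $1/n$ are smaller than the leading term in
Theorem~\ref{th:sharp} only by a logarithm, so they may matter in practice.
Data-driven choices of the cells and of the working weight remain to be studied.

\section*{Supplementary Material}

\subsection*{Theorem~\ref{th:rep}}

\begin{proof}
  The path stays within $1/4$ of $x_0$, and $\mathcal K_b$ is supported in
  $[-1/4,1/4]$. This gives the claim about the support. For any $u\in\R$,
  (\ref{eq:ell}) gives
  \[
    K^{-1}\ell_t(\xi_{t-1}+u,\nu_t)
    =\phi(t/K,\xi_t+u)-\phi\{(t-1)/K,\xi_{t-1}+u\}.
  \]
  The sum over the steps of the path telescopes. Since $\phi$ vanishes at the
  anchor, it equals $\mp\phi(k/K,x_0+u)$, with the sign of (\ref{eq:omega}). As
  $\nu_t$ has density $2$ on $[-1/4,1/4]$,
  \[
    \Lambda(\omega)=\int\mathcal K_b(u)\,\phi(k/K,x_0+u)\dd u
    =\phi(k/K,x_0)+O(b^\alpha)
  \]
  by Taylor's theorem. Also $\iint|\omega_t|\le\int|\mathcal K|$, so
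  $\|\omega\|_1\lesssim1$ and $\iint\omega_t^2\lesssim\sup|\omega_t|$.

  We always have $\sup|\omega_t|\lesssim1/b$. Suppose that $\sigma>0$ and that
  step $t$ has age in $[2^j,2^{j+1})$ with $j\ge1$. Given $\nu_t=U_j$, the
  position $\xi_{t-1}$ is a sum of independent terms, one of which is
  $\pm\sigma2^{j-1}U_{j-1}/K$. Its conditional density is therefore at most
  $4K/(\sigma2^j)$, and $\sup|\omega_t|\lesssim K/(\sigma2^j)$. There are at
  most $2^j$ such steps, and none if $2^j>K$. Hence
  \[
    \|\omega\|_2^2\lesssim\frac1{Kb}
    +\sum_{j\ge1:\,2^j\le K}\min\Big(\frac{2^j}{Kb},\frac1\sigma\Big).
  \]
  If $\sigma\le b$, the sum is at most
  $2/b\lesssim\sigma^{-1}\log(1+\sigma/b)$. If $\sigma>b$, the terms with
  $2^j\le Kb/\sigma$ add up to at most $2/\sigma$, and there are at most
  $1+\log_2(\sigma/b)$ other terms.
\end{proof}

\subsection*{Theorem~\ref{th:upper}}

\begin{proof}
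  Assumption~\ref{ass:cal} is the case $\varepsilon=0$. Summing (\ref{eq:rate})
  and (\ref{eq:ell}) from the anchor gives
  $|\Phi_t-\phi(t/K,X_t)|\le\varepsilon$. By Theorem~\ref{th:rep} and
  Lemma~\ref{lem:na} below, the risk is bounded by a constant times
  \[
    b^{2\alpha}+\frac1{nKb}+\frac{\log(1+\sigma/b)}{n\sigma}
    +\frac{\log n}n+\varepsilon^2 .
  \]
  Since $n\bar\sigma^{2\alpha+1}\ge1$, we have $1/(n\bar\sigma)\lesssim r_n$.
  The first two terms are then $\lesssim r_n$ by the choice of $b$.

  For the third term, suppose first that $\sigma\le n^{-1/(2\alpha+1)}$. Then
  $b=\bar\sigma$, and the term is at most $1/(n\bar\sigma)$. Otherwise
  $\sigma=\bar\sigma$ and
  $\sigma/b\le(n\sigma^{2\alpha+1})^{1/(2\alpha)}\le n\sigma^{2\alpha+1}$, so
  the term is at most $r_n$. Finally,
  \[
    \log n=\log(n\bar\sigma^{2\alpha+1})+(2\alpha+1)\log(1/\bar\sigma)
    \le\frac{\log(1+n\bar\sigma^{2\alpha+1})+2\alpha+1}{\bar\sigma}
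    \lesssim nr_n.\qedhere
  \]
\end{proof}

\subsection*{Theorem~\ref{th:lower}}

\begin{proof}
  Write $s_0=k/K$ and let $\chi$ be the cutoff of Section~\ref{sec:sharp}. We
  apply Lemma~\ref{lem:vt} below to one perturbation for each term of $r_n$.

  Let $i\ge0$ be the largest integer with
  $2^{2\alpha i}\le n\bar\sigma^{2\alpha+1}$, and define
  \[
    \psi=\frac1{i+1}\sum_{j=0}^i\psi_j,\qquad
    \psi_j(s,x)=\chi\Big\{\frac{2^j(s-s_0)}\gamma\Big\}
                \chi\Big\{\frac{2^j(x-x_0)}{\bar\sigma}\Big\}.
  \]
  Then $\psi(s_0,x_0)=1$ and $\psi(s_*,\cdot)=0$. Each $\psi_j$ equals one on
  the support of $\psi_{j+1}$, so at most one $\psi_j$ has a nonzero derivative
  at any point. Since $\sigma\le\bar\sigma$, rescaling gives
  $\iint\{(\partial_s\psi_j)^2+\sigma^2(\partial_x\psi_j)^2\}\lesssim\bar\sigma$.
  Therefore
  \[
    \mathcal E(\psi)\lesssim\frac{\bar\sigma}{i+1},\qquad
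    \Ca{\psi}^2\lesssim\frac{(2^i/\bar\sigma)^{2\alpha}}{(i+1)^2}
    \le\frac{n\bar\sigma}{(i+1)^2}.
  \]
  It follows that $\Risk(\eta)\gtrsim(i+1)/(n\bar\sigma)$, which has the order
  of the second term of (\ref{eq:rn}).

  If $K>n^{1/(2\alpha)}$, the first term of (\ref{eq:rn}) is less than $1/n$ and
  is dominated by the second. Otherwise let $b=(nK)^{-1/(2\alpha+1)}\le1/K$, and
  take
  \[
    \psi(s,x)=\chi\{K(s-s_0)\}\,\chi\{(x-x_0)/b\}.
  \]
  Then $\Ca{\psi}\lesssim b^{-\alpha}$, and $\psi$ vanishes at every grid time
  other than $s_0$. The density of $X_k$ is at most $2M^2$, as shown in the
  proof of Lemma~\ref{lem:vt}. The definition of $\mathcal E$ thus gives
  $\mathcal E(\psi)\le(2K/c)\,P_0(|X_k-x_0|\le b)\lesssim Kb$. Hence
  \[
    \Risk(\eta)\gtrsim(nKb+b^{-2\alpha})^{-1}
    \asymp(nK)^{-2\alpha/(2\alpha+1)}.
  \]
  The matching upper bound is Theorem~\ref{th:upper} with constants $c/2$ and
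  $2M$.
\end{proof}

\subsection*{Corollary~\ref{cor:drift}}

\begin{proof}
  We suppress the argument $W$. Let $Q_t=S(K)/S(t)$ and
  $\Delta_t=\hat Q_t-Q_t$. The function $\hat D$ is linear in $\hat Q$, and its
  conditional mean given $W$ is $S(K)$ when $\hat Q=Q$. Collecting the
  coefficients of each $\Delta_t$ shows that this conditional mean, minus
  $S(K)$, equals
  \[
    \Delta_0\,\frac{\hat g_A\{1-\hat g_R(0)\}-g_A\{1-g_R(0)\}}{\hat G_g(1)}
    +\sum_{t=1}^{K-1}\Delta_t\,P(AJ_t=1\mid W)\,
     \frac{g_R(t)-\hat g_R(t)}{\hat G_g(t+1)}.
  \]
  The map $u\mapsto\min(1,e^u)$ is $1$-Lipschitz. Theorem~\ref{th:upper} and
  Fubini's theorem give $E\|\one_{\mathcal W}\Delta_t\|^2\lesssim r_n$ uniformly
  in $t$. Thus $\|\one_{\mathcal W}\Delta_0\|^2$ and
  $K^{-1}\sum_t\|\one_{\mathcal W}\Delta_t\|^2$ are $O_P(r_n)$. The
  Cauchy--Schwarz inequality completes the proof.
\end{proof}

\subsection*{Theorem~\ref{th:sharp}}

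\begin{proof}
  We use the notation of Lemma~\ref{lem:na} and its proof. Fix a working weight
  $a$ and let $P\in\mathcal P(\eta)$ have calibration map $\phi$. All bounds are
  uniform over $\mathcal P(\eta)$. Constants may depend on $a$, $f$, $\sigma$,
  $\rho_0$, and $c_\delta$, but not on $\eta$. By (\ref{eq:decomp}),
  \[
    \hat\phi_a-\phi(z_0)=\{\Lambda(\omega)-\phi(z_0)\}+\Bias+\Mart .
  \]

  \emph{Regularity of the weights.} Let $\zeta(z)=b+|z-z_0|$. The function
  $\tilde\omega$ vanishes for $|x-x_0|>1/4$ and satisfies
  \[
    |\tilde\omega|\lesssim\zeta^{-1},\qquad
    |\nabla_z\tilde\omega|\lesssim\zeta^{-2}.
  \]
  Over $[0,1]\times[-1,1]$ we have $\iint\zeta^{-1}\lesssim1$ and
  $\iint\zeta^{-2}\lesssim\log n$. Both $1/K$ and $\delta$ are $o(b)$. The
  function $a$ is uniformly continuous, and $\pm1$ and $\pm\bar v$ are cell
  boundaries. Let $\bar\omega_t$ denote the cellwise average of $\omega_t$. It
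  follows that, uniformly off the cell boundaries and with $t=\lceil Ks\rceil$,
  \begin{equation}\label{eq:close}
    |\omega_t(x,v)-\tilde\omega(z,v)|+|\bar\omega_t(x,v)-\tilde\omega(z,v)|
    =o(1)\,\zeta(z)^{-1}.
  \end{equation}
  In particular, $\|\omega\|_1\lesssim1$, $\|\omega\|_2^2\lesssim\log n$, and
  $\|\omega-\bar\omega\|_1=o(1)$.

  By \ref{ass:cross} and the choice of $\rho_0$, the function $f$ is bounded
  away from zero on the cells where $\omega_t$ is not almost everywhere zero,
  for large $n$. On these cells, the density of $Z_t$ on the event of being at
  risk at time $s$ is
  \begin{equation}\label{eq:dens}
    f(s,x,v)\{1+O(\eta)+o(1)\},
  \end{equation}
  where the factor in braces is at least $1/2$ for large $n$. We take $c_\delta$
  large enough that $nq_B(s)\ge\log n$ on all of them.

  \emph{Approximation error.} Use the coordinates
  $z=z_0+\rho\Sigma^{1/2}\vartheta$, in which
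  $\mathrm{d}z=\sqrt{\det\Sigma}\,\rho\dd\rho\dd\vartheta$. The region $s\ge0$
  corresponds to a half $\Theta$ of the unit circle. We have
  \begin{align*}
    \iint F^\top\nabla\phi\dd z
    &=-\frac1\pi\int_\Theta\int_0^\infty
      \{\chi(\rho/\rho_0)-\chi_0(\rho/b)\}\,\partial_\rho\phi\dd\rho\dd\vartheta\\
    &=\phi(z_0)+\iint m\phi\dd z+O(b^\alpha).
  \end{align*}
  Here the term with $\chi$ was integrated by parts. For the term with $\chi_0$
  we expanded $\partial_\rho\phi$ to order $\alpha-2$ and used the vanishing
  moments. Since $\phi(1,\cdot)=0$, integration by parts in $s$ gives
  \[
    \iint\Big\{\int_0^sm(u,x)\dd u\Big\}\,\partial_s\phi\dd z=-\iint m\phi\dd z.
  \]
  Now $\int\Sigma^{-1}ee^\top a\dd v$ is the identity matrix, and
  $\frac12\int_{-1}^1e\dd v=(1,0)^\top$. Therefore
  \[
    \iiint\tilde\omega\;e^\top\nabla\phi\dd z\dd v=\phi(z_0)+O(n^{-1/2}).
  \]
  By (\ref{eq:ell}) and (\ref{eq:omega2}), $\ell_t$ and $\omega_t$ are the
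  averages of $e^\top\nabla\phi$ and $\tilde\omega$ along the same segment. If
  $\ell_t\omega_t$ is replaced in $\Lambda(\omega)$ by the segment average of
  the product, a translation in $x$ gives the last integral. The replacement
  error is at most the product of the two oscillations along the segment, which
  is $\lesssim K^{-2}\zeta^{-2}$. By \ref{ass:fine},
  \begin{equation}\label{eq:approx}
    |\Lambda(\omega)-\phi(z_0)|\lesssim n^{-1/2}+K^{-2}\log n
    =o\{(n^{-1}\log n)^{1/2}\}.
  \end{equation}

  \emph{Stratification error.} Fix $s$. Let $\ell_B$ be the Lebesgue average of
  $\ell_t$ over $B$. Let $\ell_B^*$ be the mean of $\ell_t(Z_t)$ for a subject
  at risk in $B$ at time $s$. The integrand of $\Bias$ equals
  \begin{align*}
    &\sum_B\mu_t(B)(\bar\lambda_B-\ell_B^*)\one\{\bar Y_B>0\}
     -\sum_B\mu_t(B)\,\ell_B^*\,\one\{\bar Y_B=0\}\\
    &\qquad+\sum_B\mu_t(B)(\ell_B^*-\ell_B)
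     -\sum_B\iint_B(\ell_t-\ell_B)(\omega_t-\bar\omega_t).
  \end{align*}
  The function $\ell_t$ is bounded, and has oscillation $O(\delta)$ on each
  cell. We bound the $L_2(P)$ norm of each of the four sums and integrate over
  $s$.

  Given which subjects are at risk in each cell, the terms of the first sum are
  independent, centered, and $\lesssim\delta|\mu_t(B)|$. This sum contributes
  $O(\delta^2\|\omega\|_2)=o(\delta)$. The second contributes
  $O(n^{-1/2})=o(\delta)$, because $P(\bar Y_B=0)\le1/n$. By (\ref{eq:dens}),
  the at-risk distribution within a cell is within $O(\eta)+o(1)$ of the uniform
  distribution in total variation. The third sum thus contributes
  $\{O(\eta)+o(1)\}\delta$. The fourth contributes
  $O(\delta\|\omega-\bar\omega\|_1)=o(\delta)$. Hence
  \begin{equation}\label{eq:bias}
    E_P\Bias^2\le\{O(\eta^2)+o(1)\}\,n^{-1}\log n .
  \end{equation}

  \emph{Variance.} Since $\bar Y_B$ is binomial with mean $nq_B\ge\log n$, the
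  ratio $nq_B\one\{\bar Y_B>0\}/\bar Y_B$ tends to one in probability. Its
  second moment is at most $6$, so it tends to one in $L_1$, uniformly in $B$
  and $s$. In a nonempty cell, $\bar\lambda_B=\lambda(z,v)+O(\eta)+o(1)$ for all
  $(x,v)\in B$. Substituting these facts and (\ref{eq:dens}) in (\ref{eq:pv}),
  and using (\ref{eq:close}), we obtain
  \[
    E_P\Big|\,n\langle\Mart\rangle
      -\iiint\tilde\omega^2\,\frac\lambda f\dd z\dd v\,\Big|
    \le\{O(\eta)+o(1)\}\log n .
  \]
  For any fixed $\rho_1\in(0,\rho_0/2)$, the regions $\rho\le b$ and
  $\rho\ge\rho_1$ contribute $O(1)$ to the integral. Between them,
  \[
    \tilde\omega=-\frac{\vartheta^\top\Sigma^{-1/2}e(v)\,a(v)}
                       {\pi\rho\sqrt{\det\Sigma}}+O(1).
  \]
  The integral of $\vartheta\vartheta^\top$ over $\Theta$ is $\pi/2$ times the
  identity, and $\int_b^{\rho_1}\mathrm{d}\rho/\rho=(2\alpha)^{-1}\log n+O(1)$.
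  Because $\lambda/f$ is continuous and $\rho_1$ is arbitrary, the integral is
  $\{\kappa(a)+o(1)\}\log n$. Thus
  \begin{equation}\label{eq:var}
    E_P\Big|\frac n{\log n}\langle\Mart\rangle-\kappa(a)\Big|\le O(\eta)+o(1).
  \end{equation}
  Since $E_P\Mart^2=E_P\langle\Mart\rangle$, equations
  (\ref{eq:approx})--(\ref{eq:var}) prove (ii).

  \emph{Normality.} Under $P_0$ the preceding bounds hold with $\eta=0$. We use
  the following form of the martingale central limit theorem
  \citep[Section~II.5]{andersen1993}. Suppose that a sequence of centered square
  integrable martingales has jumps bounded by constants tending to zero, and
  terminal predictable variation tending in probability to a constant $\kappa$.
  Then the terminal values converge in law to $N(0,\kappa)$, and the terminal
  quadratic variations converge in probability to $\kappa$. The jumps of
  $(n/\log n)^{1/2}\Mart$ are at most
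  $(n/\log n)^{1/2}\max|\mu_t(B)|\lesssim\delta/b\to0$. The quadratic variation
  of $\Mart$ is exactly $\widehat{\mathrm{se}}^{\,2}$. This proves (i).

  \emph{Optimality.} For small $\epsilon>0$, take
  $a(v)=\{f(z_0,v)-\epsilon\}_+/\lambda(z_0,v)$. Then $a\lambda/f\le1$ at $z_0$,
  so the integral in $\kappa(a)$ is at most
  $\int a\,e^\top\Sigma^{-1}e\dd v=2$. As $\epsilon\to0$ we have
  $\Sigma\to\Info(z_0)$. Therefore $\inf_a\kappa(a)\le\kappa^*$.

  For the lower bound, define $\rho$ with $\Sigma=\Info(z_0)$. Choose $\rho_0$
  so that the half-ellipse lies in $\{s\le1/2,\ |x-x_0|\le1/4\}$, and let
  \[
    \psi(z)=-\chi(\rho/\rho_0)\,\frac{\log(\rho^2+b^2)}{2\log(1/b)}.
  \]
  Then $\psi(z_0)=1$, $\psi(1,\cdot)=0$, and
  $\Ca{\psi}^2\lesssim b^{-2\alpha}/\log^2n=o(n/\log n)$. Apply Jensen's
  inequality along the segments in (\ref{eq:ell}), and use \ref{ass:fine}. This
  gives
  \[
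    \mathcal E(\psi)\le\iint\nabla\psi^\top\{\Info(z)+o(1)\}\nabla\psi\dd z .
  \]
  Outside any fixed neighborhood of $z_0$ the integral is $O(\log^{-2}n)$. We
  also have $\nabla\psi^\top\Info(z_0)\nabla\psi=(\partial_\rho\psi)^2$. By
  continuity of $\Info$,
  \begin{align*}
    \mathcal E(\psi)
    &\le\{1+o(1)\}\frac{\pi\sqrt{\det\Info(z_0)}}{\log^2(1/b)}
      \int_0^{\rho_0/2}\frac{\rho^3\dd\rho}{(\rho^2+b^2)^2}\\
    &=\{1+o(1)\}\frac{\pi\sqrt{\det\Info(z_0)}}{\log(1/b)}
     =\frac{1+o(1)}{\kappa^*\log n}.
  \end{align*}
  Lemma~\ref{lem:vt} now yields
  $\liminf_n(n/\log n)\Risk(\eta)\ge\kappa^*/(1+C\eta)$. Together with (ii) and
  $\inf_a\kappa(a)\le\kappa^*$, this proves (iii).
\end{proof}

\subsection*{Other results}

\begin{lemma}\label{lem:na}
  Assume \ref{ass:cross}, $\Ca{\phi}\le M$, and
  $|\lambda_t-\ell_t(Z_t)|\le\varepsilon\le1$ almost surely for all $t$. For any
  bounded deterministic weights that vanish outside $[-1,1]^2$,
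  \[
    E\{\hat\Lambda(\omega)-\Lambda(\omega)\}^2\lesssim
    \frac{\|\omega\|_2^2}n
    +\|\omega\|_1^2\Big(\frac{\log n}n+\varepsilon^2\Big).
  \]
\end{lemma}

\begin{proof}
  We embed the data in continuous time. At time $(t-1)/K$, reveal all variables
  that precede $N_t$. Give each subject with $Y_t=1$ an independent exponential
  clock with that subject's rate $\lambda_t$, and let $N_t$ indicate that the
  clock rings by time $t/K$. By (\ref{eq:rate}), this reproduces the law of the
  data.

  For $s\in(0,1]$, write $t=\lceil Ks\rceil$. A subject is at risk in $B$ at
  time $s$ if $Y_t=1$, $Z_t\in B$, and the clock has not rung before $s$. Let
  $q_B(s)$ be the probability of this event, and $\bar Y_B(s)$ the number of
  such subjects. Let $\bar\lambda_B(s)$ be their average rate, or zero if there
  are none. The process $\bar N_B$ that counts their rings has intensity
  $\bar Y_B\bar\lambda_B$. No subject enters or leaves a cell within an interval
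  except by ringing, so $H_t(B)=\int\mathrm{d}\bar N_B/\bar Y_B$ over the $t$th
  interval. With the convention $0/0=0$, it follows that
  \begin{equation}\label{eq:decomp}
    \hat\Lambda(\omega)-\Lambda(\omega)=\Mart+\Bias,\qquad
    \Bias=\int_0^1\sum_B\iint_B\{\bar\lambda_B(s)-\ell_t\}\,\omega_t
          \dd x\dd v\dd s,
  \end{equation}
  where $\Mart$ is the terminal value of a centered martingale with predictable
  variation
  \begin{equation}\label{eq:pv}
    \langle\Mart\rangle
    =\int_0^1\sum_B\mu_t(B)^2\,\frac{\bar\lambda_B(s)}{\bar Y_B(s)}\dd s .
  \end{equation}
  These two identities hold for any bounded weights with bounded support.

  By (\ref{eq:ell}), on $[-1,1]^2$ we have $|\ell_t|\le2M$,
  $|\partial_x\ell_t|\le2M$, and $|\partial_v\ell_t|\le M$. Rates in this square
  are thus at most $2M+1$. For each cell in the square, \ref{ass:cross} gives
  \[
    q_B(s)\ge ce^{-(2M+1)}\delta^2\ge n^{-1}\log n.
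  \]
  Since $\bar Y_B(s)$ is binomial, $P(\bar Y_B=0)\le1/n$ and
  $E(\one\{\bar Y_B>0\}/\bar Y_B)\le2/(nq_B)$. Combining the last bound with
  $\mu_t(B)^2\le\delta^2\iint_B\omega_t^2$ gives
  $E\Mart^2\lesssim\|\omega\|_2^2/n$. On each cell,
  \[
    |\bar\lambda_B-\ell_t|\le3M\delta+\varepsilon+2M\one\{\bar Y_B=0\}.
  \]
  Minkowski's inequality gives
  $(E\Bias^2)^{1/2}\lesssim\|\omega\|_1(\delta+\varepsilon+n^{-1/2})$. The
  result follows because $\delta^2\le4c_\delta n^{-1}\log n$.
\end{proof}

\begin{lemma}\label{lem:vt}
  Let $P_0$ satisfy \ref{ass:cal}--\ref{ass:reg}. Let $\psi$ satisfy
  $\psi(s_*,\cdot)=0$, $\psi(k/K,x_0)=1$, and $\Ca{\psi}<\infty$. Define
  \[
    \dot\lambda_t=K\big[\psi(t/K,X_t)-\psi\{(t-1)/K,X_{t-1}\}\big],\qquad
    \mathcal E(\psi)=\frac1K\sum_{t=1}^K
      E_0\big(Y_t\dot\lambda_t^2/\lambda_t\big).
  \]
  There is a constant $C$, depending only on $c$ and $M$, such that
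  \begin{gather*}
    \Risk(\eta)\ge\big\{(1+C\eta)\,n\,\mathcal E(\psi)
      +\pi^2\Ca{\psi}^2/\eta^2\big\}^{-1},\\
    \mathcal E(\psi)\le C\int_0^1\!\!\int_\R
      \{(\partial_s\psi)^2+\sigma^2(\partial_x\psi)^2\}\dd x\dd s.
  \end{gather*}
\end{lemma}

\begin{proof}
  For $|u|\le u_0=\eta/\Ca{\psi}$, let $P_u\in\mathcal P(\eta)$ have calibration
  map $\phi_0+u\psi$. Its target is $\phi_0(k/K,x_0)+u$, and its hazard rate is
  $\lambda_{t,u}=\lambda_t+u\dot\lambda_t$. The likelihood depends on $u$ only
  through the Bernoulli factors for $N_t$. Their probabilities
  $1-\exp(-\lambda_{t,u}/K)$ are smooth in $u$ and, for fixed $K$, bounded away
  from zero and one. The scores of these factors are orthogonal, so the Fisher
  information for one subject is
  \[
    \sum_{t=1}^KE_u\bigg[
      \frac{Y_t\dot\lambda_t^2}{K^2\{\exp(\lambda_{t,u}/K)-1\}}\bigg]
    \le\frac1K\sum_{t=1}^KE_u\Big(\frac{Y_t\dot\lambda_t^2}{\lambda_{t,u}}\Big)
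    \le(1+C\eta)\,\mathcal E(\psi).
  \]
  The last step uses $\lambda_{t,u}\ge\{1-(1+M)\eta/c\}\lambda_t$ and
  $P_u(Y_t=1\mid W)\le e^{(1+M)\eta}P_0(Y_t=1\mid W)$.

  The van Trees inequality \citep{gill1995} bounds the Bayes risk for $u$ below
  by $(n\bar I+I_{\mathrm{prior}})^{-1}$. Here $\bar I$ is the prior mean of the
  Fisher information, and $I_{\mathrm{prior}}$ is the information of a smooth
  prior density that vanishes at $\pm u_0$. The density
  $u_0^{-1}\cos^2\{\pi u/(2u_0)\}$ has $I_{\mathrm{prior}}=\pi^2/u_0^2$. This
  proves the first claim.

  For the second, write $\dot\lambda_t$ as a segment average of
  $\partial_s\psi+\sigma V_t\partial_x\psi$, as in (\ref{eq:ell}). For each
  $u\in[0,1]$, the variable $X_{t-1}+u\sigma V_t/K$ has density at most $2M^2$,
  because $|V_t|\le M$ and $Z_t$ has density at most $M$. The claim follows from
  Jensen's inequality and $\lambda_t\ge c$.
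\end{proof}

\end{document}
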